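\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cop}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\allowdisplaybreaks

\title{\bf Optimal Ratio for Data Splitting in High-Dimensional and Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The training-to-testing ratio $\sqrt p:1$ is known to be asymptotically optimal for a correct linear model with a fixed number $p$ of parameters. We find the effective number of parameters that replaces $p$ in high-dimensional, nonparametric, and misspecified regression. For Gaussian process regression, and for linear regression with $p$ as large as a constant fraction of the sample size, an explicit function of the hat matrix gives the optimal ratio up to a bounded additive error. A second formula covers least squares and kernel ridge regression without assuming a correct model, constant variance, or normal errors.
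\end{abstract}

\section{Introduction}

Every row that is held out for testing makes the assessment of a model more precise and leaves less data for fitting it. A splitting ratio has to balance these two effects, and the balance depends on the model being fitted.

\citet{joseph2022} proposed choosing the ratio to minimize the second moment of the testing error. Building on \citet{picard1990} and \citet{afendras2019}, he obtained the ratio $\sqrt p:1$ for a linear regression model with $p$ parameters. The derivation keeps $p$ fixed as the number of rows $N$ grows. It also takes the model to be correct, with errors that have constant variance and the fourth moment of a normal distribution. For nonparametric regression he suggested using the effective number of parameters of \citet{moody1991}, and left the justification of such a rule as an open problem.

Other studies use different criteria. \citet{barber1995} obtained a testing set of order $p^{2/3}$ for linear perceptrons, and \citet{amari1997} obtained a validation fraction of about $1/\sqrt{2p}$ for early stopping. \citet{dubbs2021,dubbs2025} minimized the mean squared difference between the testing error and the noise variance for least squares and ridge regression with Gaussian predictors. More recently, \citet{mcalinn2025} optimized a mean--variance utility along an interpolated loss curve, and \citet{das2026} studied the split that gives the shortest conformal intervals. To our knowledge, the optimum under Joseph's criterion has not been determined for nonparametric or misspecified models.

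In this article we solve that problem for Gaussian process regression and for penalized least squares. Proposition~\ref{p:gauss} gives the optimal ratio up to a bounded additive error. It covers every bounded kernel and every distribution of the predictors, as well as linear models with $p$ proportional to $N$, where the $\sqrt p:1$ rule fails. Proposition~\ref{p:robust} removes the assumptions of a correct model, constant variance, and normal errors. Both results hold in finite samples, and both ratios can be estimated from a single fit to the full data. For a smoother with hat matrix $H$, small leverages, and normal errors, the right count of parameters turns out to correspond to $\tr(H^2)$, whereas Moody's count is $\tr(H)$.

\section{Optimal Ratio}

\subsection{Mathematical Formulation}

A dataset with rows $(x_i,y_i)$, $i=1,\ldots,N$, is divided at random into $n$ training rows and $m=N-n$ testing rows. The rows will be exchangeable, so we may train on the first $n$. Let $\widehat\E$ be the average squared prediction error on the testing rows. The criterion of \citet{joseph2022} is to minimize
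\[
J(n)=E\{\widehat\E^2\}=E^2\{\widehat\E\}+\var\{\widehat\E\}.
\]
We put $J(n)=\infty$ if the fit to $n$ rows is not almost surely unique.

Let $\ell_1,\ell_2$ be the squared errors of this fit at two new rows. Put $a_n=E(\ell_1\ell_2)$ and $b_n=E(\ell_1^2)-a_n\ge0$. Then $J(n)=a_n+b_n/m$, and for $m\ge2$,
\begin{equation}\label{eq:diff}
J(n+1)-J(n)=\frac{b_{n+1}}{m(m-1)}-(a_n-a_{n+1})+\frac{b_{n+1}-b_n}{m}.
\end{equation}
We will estimate these one-row differences directly. A first-order approximation to the learning curve would not be enough when $p$ grows, because holding out $N/\sqrt p$ rows changes the estimation error only by a fraction of order $1/\sqrt p$.

Throughout, $f(x)$ is a finite or square-summable vector of features and $f_i=f(x_i)$. We write $|\cdot|$ for the Euclidean or operator norm, and $\|Z\|_q=(E|Z|^q)^{1/q}$. The assumptions involve a constant $K\ge2$. In the propositions and their proofs, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $K$.

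\subsection{Linear and Gaussian Process Regression}\label{s:gauss}

Let the $x_i$ be independent draws from any distribution, and let
\[
y_i=f_i'\beta+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma^2).
\]
Finitely many coordinates of $\beta$ are unknown constants, and the others are independent $\mathcal N(0,\sigma^2)$ variables. The predictors, coefficients, and errors are mutually independent, and $J$ averages over all three. Let $\Pi$ be the diagonal $0$--$1$ matrix that marks the random coordinates. We fit the model by minimizing $\sum_{i\le n}(y_i-f_i'b)^2+b'\Pi b$ over $b$.

The case $\Pi=0$ is the linear model of \citet{joseph2022}. The case $\Pi=I$ is Gaussian process regression with covariance function $\sigma^2f(x)'f(u)$, and the other cases are Gaussian processes with a linear trend. Define
\[
G_n=\Big(\Pi+\sum_{i\le n}f_if_i'\Big)^{-1},\qquad c_n(x,u)=f(x)'G_nf(u),\qquad s_n(u)=1+c_n(u,u).
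\]
Then $\sigma^2s_n(u)$ is the variance of the prediction error at $u$. With $u$ a new draw of the predictors, let $\mu_n=E\{s_n(u)\}$ and $\nu_n=E\{s_n(u)^2\}$.

We need only one assumption, which is that the prediction variance is rarely large. For $n_0=\lfloor(1-1/K)N\rfloor$, assume that $G_{n_0}$ exists almost surely and that
\begin{equation}\label{eq:tail}
E\{(s_{n_0}(u)-K)_+^6\}\le N^{-6}.
\end{equation}
When $\Pi=I$, this holds whenever the variance of the process is at most $(K-1)\sigma^2$. Nothing is then required of the smoothness of the kernel, its eigenvalues, or the distribution of the predictors.

Let $H=(f_i'G_Nf_j)$ be the hat matrix of the full data. Put $r_i=1/(1-H_{ii})$ and $\rho_{ij}^2=r_ir_jH_{ij}^2$, and let $\hat\mu$ and $\hat\nu$ be the averages of $r_i$ and $r_i^2$. Define
\begin{equation}\label{eq:phatG}
\hat p_G=\frac{2\hat\mu}{3\hat\nu-\hat\mu^2}\sum_{i\ne j}\frac{r_i\rho_{ij}^2}{1-\rho_{ij}^2}
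\end{equation}
and its population counterpart
\[
p_G=\frac{2\mu_{N-1}}{3\nu_{N-1}-\mu_{N-1}^2}\,N(N-1)(\mu_{N-2}-\mu_{N-1}).
\]
The following result is proved in Appendix A.

\begin{proposition}\label{p:gauss}
Suppose that \eqref{eq:tail} holds and $N\ge C$. Then every minimizer $n$ of $J$ over $\{1,\ldots,N-1\}$ satisfies
\[
\Big|\frac nm-\sqrt{p_G}\Big|\le C\qquad\text{and}\qquad E\Big(\frac nm-\sqrt{\hat p_G}\Big)^2\le C.
\]
\end{proposition}

Thus we should split in the ratio $\sqrt{\hat p_G}:1$. The relative error is $O(p_G^{-1/2})$, which tends to zero however slowly or quickly the effective number of parameters grows. If all the leverages $H_{ii}$ are at most $\eta\le1/4$, then $\hat p_G=\{1+O(\eta)\}\sum_{i\ne j}H_{ij}^2$. The last sum is $\tr(H^2)$ without its diagonal terms. When the leverages are not small, the weights in \eqref{eq:phatG} affect the leading order.

\subsection{Misspecified Models}\label{s:robust}

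Now let the rows be independent draws from a distribution with $E(y^2)<\infty$ and $E|f(x)|^2<\infty$. The regression function is fixed and need not be linear in the features. We minimize
\[
\frac1n\sum_{i\le n}(y_i-f_i'b)^2+b'\Lambda b,
\]
where $\Lambda$ is bounded and positive semidefinite. The choice $\Lambda=0$ gives least squares and $\Lambda=\lambda I$ gives ridge or kernel ridge regression. The distribution, the features, and $\Lambda$ may all depend on $N$.

Let $\Sigma=E\{f(x)f(x)'\}$, and suppose that $\Sigma+\Lambda$ has a bounded inverse. The population fit is $\beta=(\Sigma+\Lambda)^{-1}E\{f(x)y\}$, with residual $e=y-f(x)'\beta$ and $\sigma^2=E(e^2)>0$. Define
\[
z=(\Sigma+\Lambda)^{-1/2}f(x),\qquad S=E(zz'),\qquad M_n=I-S+\frac1n\sum_{i\le n}z_iz_i',\qquad p=\tr(S^2).
\]
Note that $0\preceq S\preceq I$. For least squares, $S=I$ and $p$ is the number of parameters.

We make three assumptions. First, assume that $p\ge1$ and
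\begin{equation}\label{eq:mom}
\|e\|_{24}\le K\sigma,\qquad \|z\|_{24}\le K\sqrt p.
\end{equation}
Second, to exclude degenerate cases, assume that
\begin{equation}\label{eq:nondeg}
T=E(e^2z'Sz)\ge\sigma^2p/K,\qquad V=\var(e^2)\ge\sigma^4/K.
\end{equation}
Third, assume that there is an integer $n_0$ such that
\begin{equation}\label{eq:inv}
\|M_n^{-1}\|_{24}\le K\qquad\text{for } n_0\le n\le N.
\end{equation}
Some condition of this kind is needed even for fixed $p$, because $J$ can otherwise be infinite.

The accuracy of the result depends on
\[
\tau=\max\Big\{1,\sup_{|v|=1}\|z'v\|_4\Big\},\qquad B^2=1-\frac{\inf_bE\{y-f(x)'b\}^2}{\sigma^2},\qquad \delta=\tau\Big(\sqrt{\frac pN}+B\Big).
\]
Here $B$ measures only the bias caused by the penalty. It is zero for least squares, however wrong the model is. The next result is proved in Appendix B.

\begin{proposition}\label{p:robust}
Assume \eqref{eq:mom}--\eqref{eq:inv}, and let
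\begin{equation}\label{eq:pR}
p_R=\frac{2E(e^2)\,E(e^2z'Sz)}{\var(e^2)}.
\end{equation}
There are constants $C_1$ and $C_2$, depending only on $K$, with the following property. Put $n_1=\max\{n_0,\lceil C_1\tau^2p\rceil\}$, and suppose that $\delta\le1/C_2$ and $n_1\le N/C_2$. Then every minimizer $n$ of $J$ over $\{n_1,\ldots,N-1\}$ satisfies
\[
\frac nm=\sqrt{p_R}\,\{1+O(\delta)\}.
\]
If $\Lambda=0$ and $\var(y|x)\ge\sigma^2/K$, the same holds for every minimizer over $\{1,\ldots,N-1\}$.
\end{proposition}

If $e$ is normal with mean zero and independent of $x$, then $p_R=\tr(S^2)$. This trace is familiar as a measure of the variance of a smoother \citep{buja1989,hsu2014}. For least squares, $T/\sigma^2$ is the trace that appears in the information criterion of \citet{takeuchi1976}.

\subsection{Examples}

First consider least squares with fixed $p$. Suppose that the moments in \eqref{eq:mom} are finite, that \eqref{eq:inv} holds with a fixed $n_0$, and that $e$ is independent of $x$ with mean zero and kurtosis $\kappa_e>1$. Proposition~\ref{p:robust} gives
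\[
\frac nm=\sqrt{\frac{2p}{\kappa_e-1}}\,\{1+O(N^{-1/2})\}.
\]
Normal errors give the ratio $\sqrt p:1$, whereas Laplace errors give $\sqrt{2p/5}:1$.

The dimension can also grow. Suppose that $P(|z'v|\le t)\le(Lt)^\alpha$ for all unit vectors $v$ and all $t>0$, where $L\ge1$ and $0<\alpha\le1$. \citet[Theorem 4]{mourtada2022} shows that $P\{\lambda_{\min}(M_n)\le t\}\le(L't)^{\alpha n/6}$ for $n\ge6p/\alpha$ and $0<t<1$, where $L'$ depends only on $L$ and $\alpha$. Then \eqref{eq:inv} holds with $n_0$ a constant multiple of $p$. Under \eqref{eq:mom} and \eqref{eq:nondeg}, with $\tau$ bounded, Proposition~\ref{p:robust} therefore covers all $p=o(N)$.

Next consider least squares with normal errors, $f(x)\sim\mathcal N(0,\Sigma)$, and $p\le(1-\eta)N$ for a fixed $\eta>0$. Here $s_n(u)-1$ is a ratio $\chi^2_p/\chi^2_{n-p+1}$ of independent variables. For a large enough $K$ depending on $\eta$, the probability that $s_{n_0}(u)>K$ is exponentially small in $N$ and $\|s_{n_0}(u)\|_{12}$ is bounded. Hence \eqref{eq:tail} holds for large $N$. We have
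\[
\mu_n=\frac{n-1}{n-p-1},\qquad \nu_n=\frac{(n-1)(n-3)}{(n-p-1)(n-p-3)},
\]
and Proposition~\ref{p:gauss} gives
\begin{equation}\label{eq:prop}
\frac nm=\sqrt{\frac{p}{1-p/N}}+O(1).
\end{equation}
So the $\sqrt p:1$ rule is wrong by a constant factor when $p/N$ tends to a limit in $(0,1)$, and the range $p=o(N)$ for Proposition~\ref{p:robust} cannot be enlarged.

This example can be checked exactly. The testing errors are independent and normal given the training set, so $J(n)=\sigma^4\nu_n(1+2/m)$; see \citet{dubbs2021} for a closely related calculation. For $N=10{,}000$ and $p=7{,}500$, the minimum is at $m=56$. The leading term of \eqref{eq:prop} gives $m=57$, while the $\sqrt p:1$ rule gives $m=114$.

Finally consider kernel ridge regression. Let the $j$th feature be $j^{-\alpha/2}\varphi_j(x)$, where $\alpha>1$ and the $\varphi_j$ are orthonormal and uniformly bounded, as for periodic Sobolev kernels. Let $y=f(x)'\beta^0+\varepsilon$ with a fixed square-summable $\beta^0$ and independent normal noise. Take the usual penalty $\lambda=N^{-\alpha/(\alpha+1)}$. The eigenvalues of $S$ are $1/(1+\lambda j^\alpha)$, so
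\[
p\sim\lambda^{-1/\alpha}\int_0^\infty\frac{dt}{(1+t^\alpha)^2}\sim\Big(1-\frac1\alpha\Big)\tr(S),\qquad p\asymp N^{1/(\alpha+1)}.
\]
We have $|z|^2=O(p)$, and therefore $\tau^4=O(p)$. The difference $e-\varepsilon=f(x)'(I-S)\beta^0$ is bounded, and its mean square is at most $\lambda|\beta^0|^2=O(p/N)$. It follows that \eqref{eq:mom} and \eqref{eq:nondeg} hold, $p_R\sim p$, and $\delta=O(N^{-1/8})$.

For \eqref{eq:inv}, take $n_0=\lceil N^\gamma\rceil$ with $2/(\alpha+1)<\gamma<1$. Inequality \eqref{eq:MZ} in Appendix B, applied in the Hilbert--Schmidt norm, gives $\|M_n-I\|_q=O(p/\sqrt n)$ for each $q\ge2$. For $n\ge n_0$, the probability that $|M_n^{-1}|>2$ is thus smaller than any power of $1/N$. Since always $|M_n^{-1}|\le1+1/\lambda\le2N$, \eqref{eq:inv} follows, and $n_1=o(N)$. We conclude that
\[
\frac nm\sim\sqrt{(1-1/\alpha)\tr(S)},\qquad m\asymp N^{1-1/(2\alpha+2)}.
\]
The population version of Moody's count is $\tr(S)$. It is too large by the factor $\alpha/(\alpha-1)$, which is $4/3$ for cubic splines and is unbounded as the kernel becomes rough.

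\section{A Practical Strategy}

The quantity $\hat p_G$ is already computable from the data. To estimate $p_R$, fit the model of Section~\ref{s:robust} to all $N$ rows, with hat matrix $H$ and residuals $\hat e_i$. Let $\hat\sigma^2=N^{-1}\sum_i\hat e_i^2$ and
\begin{equation}\label{eq:phatR}
\hat p_R=\frac{2\hat\sigma^2\sum_i\hat e_i^2(H^2)_{ii}}{N^{-1}\sum_i\hat e_i^4-\hat\sigma^4},
\end{equation}
with $\hat p_R=1$ if the denominator vanishes. The proof of the following result is in Appendix C.

\begin{proposition}\label{p:est}
Under the conditions of Proposition~\ref{p:robust}, $P(|\hat p_R/p_R-1|>t)\le C\delta/t$ for $0<t<1$.
\end{proposition}

This leads to the following procedure.
\begin{enumerate}
\item Fit the model to the full data. Compute $\hat p$ from \eqref{eq:phatG} if the model of Section~\ref{s:gauss} is credible. Use \eqref{eq:phatR} if the model is in doubt and its effective size is small compared with $N$.
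\item Set aside a random fraction $1/(\sqrt{\hat p}+1)$ of the rows for testing.
\end{enumerate}
The procedure estimates the best nonrandom ratio for the model that is actually fitted, so no search for a true linear model is needed.

\section{Conclusions}

We have shown that the square root rule extends to high-dimensional, nonparametric, and misspecified regression once the number of parameters is replaced by \eqref{eq:phatG} or \eqref{eq:phatR}. In the examples, a large value of $p/N$ calls for more training data, while regularization and heavy-tailed errors call for more testing data.

The results have some limitations. They concern random splits and squared error loss, and we have not tried to optimize the constants or the orders of the moments. Proposition~\ref{p:gauss} determines only the order of the ratio when $p_G$ stays bounded. With a nonzero penalty, Proposition~\ref{p:robust} does not compare against training sets of fewer than $n_1$ rows. The kernel and the penalty are treated as given, and the effect of tuning them on the training set remains to be studied.

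\section*{Appendix A: Proof of Proposition \ref{p:gauss}}

We use the deletion formulas for kriging \citep{dubrule1983} and the rank-one update of the posterior covariance, which is a standard starting point for learning curves \citep{sollich2002}. We also use the Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013}: if $Z$ is a function of independent variables $x_1,\ldots,x_n$ and $Z_k$ is a function of all of them except $x_k$, then $\var(Z)\le\sum_kE(Z-Z_k)^2$.

Take $\sigma=1$ and put $n_1=N-\lfloor N/(2K)\rfloor$, so that $n_1-n_0\ge N/(2K)\ge3$. Let $\Delta_n=\mu_n-\mu_{n+1}$ and $\Delta_n^+=\Delta_n+N^{-2}$. The operators $G_n$ decrease with $n$, and $s\le(K+1)(s-K)$ for $s\ge K+1$. So \eqref{eq:tail} gives, for $n\ge n_0$,
\begin{equation}\label{eq:tail2}
\|s_n(u)\|_6\le C,\qquad E\{s_n(u)^6;\ s_n(u)>K+1\}\le CN^{-6}.
\end{equation}

\paragraph{Step 1: Deleting a row.}
Let $n_1\le n\le N$. In this step $H$, $r_i$, and $\rho_{ij}$ are formed from the first $n$ rows, $Q=I-H$, and $U_n$ is the sum in \eqref{eq:phatG}. Superscripts indicate deleted rows. By the Woodbury identity, the inverse of a principal block of $Q$ of order at most three is the covariance matrix, given the predictors, of the errors made in predicting those rows from the others. Thus $r_i$ is the leave-one-out prediction variance, $r_i^{(j)}=r_i/(1-\rho_{ij}^2)$, and
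\begin{equation}\label{eq:U}
U_n=\sum_{i\ne j}(r_i^{(j)}-r_i)=\sum_{i\ne j}Q_{ij}^2r_ir_jr_i^{(j)}=\sum_{i\ne j}\phi(Q_{ii},Q_{jj},Q_{ij}),
\end{equation}
where $\phi(a,b,q)=q^2/\{a(ab-q^2)\}$. The equalities hold term by term. In particular, $EU_n=n(n-1)\Delta_{n-2}$.

Let $\kappa$ be the maximum of $r_i^{(j,k)}$ over distinct $i,j,k$, and let $\Omega$ be the event $\kappa\le K+1$. By \eqref{eq:tail2},
\begin{equation}\label{eq:bad}
E(\kappa^6;\Omega^c)\le CN^{-3}.
\end{equation}
Put $R_k=\sum_{i\ne k}Q_{ik}^2$. Since $0\preceq Q\preceq I$, we have $R_k\le1$. Hence \eqref{eq:U} gives $\sum_kR_k\le U_n\le\kappa^3N$, and likewise $U_n^{(k)}\le\kappa^3N$. We claim that
\begin{equation}\label{eq:self}
|U_n-U_n^{(k)}|\le CR_k\quad\text{on }\Omega.
\end{equation}

The terms of \eqref{eq:U} that involve $k$ add up to at most $CR_k$. For the others, write $Q^{(k)}=Q_{-k,-k}-vv'$, where $v_i=Q_{ik}\sqrt{r_k}$ and $|v|^2\le CR_k$. For $0\le t\le1$ let $A=Q_{-k,-k}-tvv'$. Then $Q^{(k)}\preceq A\preceq I$. The inverse of each $2\times2$ principal block of $Q^{(k)}$ has trace at most $2\kappa$, so the corresponding block of $A$ has eigenvalues in $[1/(2K+2),1]$. On such blocks,
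\[
|\partial_a\phi|+|\partial_b\phi|\le Cq^2,\qquad \partial_q\phi=\frac{2bq}{(ab-q^2)^2}=\frac{2q}{a^2b}+O(q^2).
\]
Therefore
\[
-\frac{d}{dt}\sum_{i\ne j}\phi(A_{ii},A_{jj},A_{ij})=2\sum_{i\ne j}A_{ij}\frac{v_i}{A_{ii}^2}\frac{v_j}{A_{jj}}+O\Big(\sum_{i,j}A_{ij}^2v_i^2\Big)=O(|v|^2),
\]
because the off-diagonal part of $A$ has operator norm at most one and $\sum_jA_{ij}^2\le1$. Integrating over $t$ proves \eqref{eq:self}.

Using \eqref{eq:self} on $\Omega$ and \eqref{eq:bad} on its complement, we obtain
\begin{equation}\label{eq:ES}
\sum_kE|U_n-U_n^{(k)}|+\sum_kE(U_n-U_n^{(k)})^2\le C(EU_n+1).
\end{equation}
The first sum is at least $n|EU_n-EU_{n-1}|$. Substituting $EU_n=n(n-1)\Delta_{n-2}$ gives
\begin{equation}\label{eq:reg}
|\Delta_j-\Delta_{j-1}|\le C\Delta_j^+/N,\qquad n_1\le j\le N-2.
\end{equation}

\paragraph{Step 2: Adding a row.}
Let $P_x$ be the distribution of the predictors, and let $\Cop_n$ be the integral operator on $L^2(P_x)$ with kernel $c_n$. Put $\bar s_n=1+\tr(\Cop_n)$ and $t_n=\tr(\Cop_n^2)$. The prediction error at $u$ is the sum of a new noise variable and $f(u)'G_n(\Pi\beta-\sum_{i\le n}f_i\varepsilon_i)$. Given the predictors, the errors at two new rows are therefore centered and jointly normal, with variances $s_n(u_1),s_n(u_2)$ and covariance $c_n(u_1,u_2)$. Hence
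\[
a_n=E(\bar s_n^2+2t_n),\qquad b_n=3\nu_n-a_n.
\]
We have $\Cop_n-\Cop_{n+1}=w\otimes w$ with $w=c_n(\cdot,x_{n+1})/\sqrt{s_n(x_{n+1})}$. Writing $D_n=\langle w,w\rangle=\bar s_n-\bar s_{n+1}$, so that $ED_n=\Delta_n$, we get
\begin{equation}\label{eq:da}
a_n-a_{n+1}=E\{2\bar s_nD_n+4\langle w,\Cop_nw\rangle-3D_n^2\}\ge2\Delta_n.
\end{equation}
The inequality holds because $\bar s_n^2-\bar s_{n+1}^2\ge2D_n$ and $t_n\ge t_{n+1}$. It is valid for every $n$ with $J(n)<\infty$.

Let $\bar D_n=E(D_n|x_1,\ldots,x_n)=\iint c_n(u,x)^2s_n(x)^{-1}\,dP_x(u)\,dP_x(x)$. Split the integral according to whether $s_n(x)\le K+1$, and use $c_n(u,x)^2\le s_n(u)s_n(x)$. For $n\ge n_0$ this gives
\[
\bar D_n\le t_n\le(K+1)\bar D_n+\zeta,\qquad \zeta=\bar s_{n_0}\int s_{n_0}1\{s_{n_0}>K+1\}\,dP_x.
\]
By H\"older's inequality and \eqref{eq:tail2}, $\|\zeta\|_2\le CN^{-2}$. Thus $\Delta_n\le Et_n\le C\Delta_n^+$.

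For the rest of this step let $n_1\le n<N$. The sum $\Gamma=\sum_{j=n_0}^{n-1}\bar D_j$ satisfies
\[
E\Gamma^2\le2\sum_jE\Big(\bar D_j\sum_{l\ge j}D_l\Big)\le2\sum_jE(\bar D_j\bar s_{n_0})=2E\Big(\bar s_{n_0}\sum_jD_j\Big)\le2E\bar s_{n_0}^2\le C.
\]
Since $t_j$ decreases, $(n-n_0)t_n\le(K+1)\Gamma+N\zeta$. Hence
\begin{equation}\label{eq:t}
\|t_n\|_2\le C/N,\qquad \Delta_n^+\le C/N.
\end{equation}

Deleting row $k$ increases $\bar s_n$ by $r_k\langle w_k,w_k\rangle$, where $w_k=c_n(\cdot,x_k)$. Since $G_n(\sum_kf_kf_k')G_n\preceq G_n$, we have $\sum_kw_k\otimes w_k\preceq\Cop_n$, and so $\sum_k\langle w_k,w_k\rangle^2\le t_n$. The Efron--Stein inequality, \eqref{eq:bad}, and \eqref{eq:t} now give
\[
\var(\bar s_n)\le E(\kappa^2t_n)\le CEt_n+CN^{-5/2}\le C\Delta_n^+.
\]
Consequently $|E(\bar s_nD_n)-\mu_n\Delta_n|\le\sqrt{\var(\bar s_n)}\,\|\bar D_n\|_2\le C\sqrt{\Delta_n^+}/N$. Because $w\otimes w\preceq\Cop_n$, both $D_n^2$ and $\langle w,\Cop_nw\rangle$ are at most $\sqrt{t_n}D_n$. The mean of this bound is at most $Et_n^{3/2}\le\sqrt{Et_n}\,\|t_n\|_2$. Substituting in \eqref{eq:da},
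\begin{equation}\label{eq:a}
a_n-a_{n+1}=2\mu_n\Delta_n+O\big(\sqrt{\Delta_n^+}/N\big)=O(\Delta_n^+).
\end{equation}
Also $a_n-\mu_n^2=\var(\bar s_n)+2Et_n$, and $0\le\nu_n-\nu_{n+1}\le2(K+1)\Delta_n+CN^{-6}$ by \eqref{eq:tail2}. Thus
\begin{equation}\label{eq:b}
b_n=3\nu_n-\mu_n^2+O(\Delta_n^+),\qquad |\nu_n-\nu_{n+1}|+|b_n-b_{n+1}|\le C\Delta_n^+.
\end{equation}
Since $3\nu_n-\mu_n^2\ge2$, we have $1\le b_n\le C$ for large $N$.

\paragraph{Step 3: Locating the minimizer.}
Put $h=(\Delta_{N-2}^+)^{1/2}$, so that $1/N\le h\le C/\sqrt N$ and $\sqrt{p_G}\le Nh$. Iterating \eqref{eq:reg} gives, for $n_1\le j\le N-2$,
\begin{equation}\label{eq:slope}
ch^2\le\Delta_j^+\le Ch^2,\qquad \Delta_j=\Delta_{N-2}+O\{h^2(N-j)/N\}.
\end{equation}
Let $n$ minimize $J$. If $n\le n_1$, then $m\ge cN$. If $n>n_1$, then $J(n)\le J(n-1)$, together with \eqref{eq:diff} and \eqref{eq:a}--\eqref{eq:slope}, gives $1/\{m(m+1)\}\le Ch^2$. In both cases $m\ge c/h$.

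Let $C_0$ be a large constant. If $Nh\le C_0$, both $n/m$ and $\sqrt{p_G}$ are bounded, and the first assertion holds. So assume $Nh>C_0$. Then $\Delta_j\ge ch^2$ in the range of \eqref{eq:slope}, and $l=\lceil1/h\rceil<N-n_1$. By optimality,
\[
a_n\le J(n)\le J(N-l)\le a_{N-l}+Ch.
\]
If $m>l$, summing \eqref{eq:da} gives $a_n-a_{N-l}\ge ch^2\{\min(m,N-n_1)-l\}$. Hence in any case $\min(m,N-n_1)\le C/h$, with a constant that does not depend on $C_0$. Choose $C_0$ so large that $C/h<N-n_1$. Then $n>n_1$ and $c/h\le m\le C/h$. In particular, $m\ge c\sqrt N\ge2$.

Write $\mu=\mu_{N-1}$ and $\nu=\nu_{N-1}$. For $n-1\le j\le N-1$, both $\mu_j-\mu$ and $\nu_j-\nu$ are $O(mh^2)=O(h)$. For $j\in\{n-1,n\}$, equations \eqref{eq:diff} and \eqref{eq:a}--\eqref{eq:slope} therefore give
\[
J(j+1)-J(j)=\frac{3\nu-\mu^2}{m^2}-2\mu\Delta_{N-2}+O\Big(h^3+\frac hN\Big).
\]
The left side is nonpositive for $j=n-1$ and nonnegative for $j=n$, and $h^3\le Ch/N$. With $\psi=[p_G/\{N(N-1)\}]^{1/2}$, we obtain $|m^{-2}-\psi^2|\le Ch/N$. Hence $|N/m-N\psi|\le Cmh\le C$. Since $n/m=N/m-1$ and $|N\psi-\sqrt{p_G}|\le\psi\le h$, the first assertion follows.

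\paragraph{Step 4: The estimate.}
By \eqref{eq:ES}, $\var(U_N)\le C(EU_N+1)$. Therefore
\[
E\big(\sqrt{U_N}-\sqrt{EU_N}\big)^2\le\min\{2EU_N,\ \var(U_N)/EU_N\}\le C.
\]
On $\Omega$, deleting a row changes $\sum_ir_i$ and $\sum_ir_i^2$ by at most $C$, because $\sum_{i\ne k}(r_i^{(k)}-r_i)\le\kappa^3R_k$. Off $\Omega$ the changes are at most $N\kappa^2$. By the Efron--Stein inequality and \eqref{eq:bad}, $\hat\mu$ and $\hat\nu$ have variances $O(1/N)$. Their means are $\mu_{N-1}$ and $\nu_{N-1}$.

The function $\omega(a,b)=\{2a/(3b-a^2)\}^{1/2}$ is at most one and is Lipschitz on the convex set $\{a\ge1,\ b\ge a^2\}$. Thus
\[
\big|\sqrt{\hat p_G}-\sqrt{p_G}\big|\le\big|\sqrt{U_N}-\sqrt{EU_N}\big|+C\sqrt{EU_N}\,\big(|\hat\mu-\mu_{N-1}|+|\hat\nu-\nu_{N-1}|\big).
\]
Since $EU_N\le CN$ by \eqref{eq:t}, the right side is bounded in mean square. \qed

\section*{Appendix B: Proof of Proposition \ref{p:robust}}

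We work in standardized coordinates, as in the random design analysis of \citet{hsu2014}. We use the Marcinkiewicz--Zygmund inequality for independent, identically distributed, centered vectors in a Hilbert space:
\begin{equation}\label{eq:MZ}
\Big\|\frac1n\sum_{i\le n}Z_i\Big\|_q\le\frac{C_q\|Z_1\|_q}{\sqrt n},\qquad q\ge2.
\end{equation}
Products are bounded by H\"older's inequality, with each factor of $e$, $|z|$, or an inverse matrix placed in $L^{24}$.

Take $\sigma=1$. Let $n_0\le n<N$, and put $\epsilon=\sqrt{p/n}$, $\varrho=\epsilon+B$, and $\delta_n=\tau\varrho$. Assume that $\delta_n\le1$. Let $g=E(ze)$. The projection of $e$ on the closed span of the features has norm $B$, so $|g|\le B$.

Put $\xi_i=z_ie_i-g$ and $W_i=z_iz_i'-S$, and let $\bar\xi$ and $\bar W$ be their averages over $i\le n$. The symbols $z,e,\xi,W$ refer to row $n+1$, and $\F$ is generated by the first $n$ rows. If $\hat\beta_n$ is the fit and $\theta_n=(\Sigma+\Lambda)^{1/2}(\hat\beta_n-\beta)$, the normal equations read $M_n\theta_n=\bar\xi$.

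\paragraph{Step 1: The effect of one row on the fit.}
Let $d=(n+1)(\theta_{n+1}-\theta_n)$ and $\bar d=E(d|\F)$. We claim that
\begin{gather}
\|\theta_n\|_8+\|\theta_{n+1}\|_8+\|\bar d\|_2\le C\epsilon,\qquad \|d\|_3\le C\sqrt p,\label{eq:size}\\
\|\theta_n-\bar\xi\|_{3/2}+\|\bar d+\bar\xi\|_{3/2}\le C\tau\epsilon^2,\qquad \|d-\xi\|_{3/2}\le C\tau\epsilon\sqrt p.\label{eq:lin}
\end{gather}
We have $\|\xi\|_{12}\le C\sqrt p$, so $\|\bar\xi\|_{12}\le C\epsilon$ by \eqref{eq:MZ}. This gives the bound on $\theta_n$, and similarly on $\theta_{n+1}$. By independence, $\|z'\theta_n\|_4\le C\tau\epsilon$. Subtracting the normal equations gives
\begin{equation}\label{eq:eta}
M_{n+1}d=\eta,\qquad \eta=\xi-(I-S+zz')\theta_n.
\end{equation}
Thus $\|\eta-\xi\|_{24/7}\le C\tau\epsilon\sqrt p$, $\|d\|_3\le C\sqrt p$, and $\|z'd\|_{8/3}\le Cp$.

Let $G=(n+1)(nM_n+I-S)^{-1}$. It is $\F$-measurable, $|G|\le2|M_n^{-1}|$, and
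\begin{equation}\label{eq:G}
d=G\eta-\frac{Gz(z'd)}{n+1},\qquad G-I=\frac{G(S-n\bar W)}{n+1}.
\end{equation}
Since $S\preceq I$, any scalar variable $Y$ satisfies $|E(zY|\F)|^2\le E(Y^2|\F)$. Apply this to $Y=z'd$ and use $E(\eta|\F)=-\theta_n$. We get $\|\bar d+G\theta_n\|_2\le C\epsilon^2$, which completes \eqref{eq:size}.

For fixed $v$ we have $E|Wv|^2\le E\{|z|^2(z'v)^2\}\le C\tau^2p|v|^2$. Hence
\begin{equation}\label{eq:W}
\|\bar W\xi\|_2+\|\bar Wz\|_2\le C\tau\epsilon\sqrt p.
\end{equation}
Now consider $n^2\bar W\bar\xi=\sum_{i,j}W_i\xi_j$. Terms with $i\ne j$ are orthogonal unless they involve the same pair of rows, so their sum has $L^2$ norm at most $Cn\tau p$. For the diagonal terms, $|E(W\xi)|\le\|z'\xi\|_2\le Cp$ and $\|W\xi\|_2\le Cp^{3/2}$. Their sum has $L^2$ norm at most $C(np+\sqrt n\,p^{3/2})\le Cnp$. So $\|\bar W\bar\xi\|_2\le C\tau\epsilon^2$.

Since $\theta_n-\bar\xi=-M_n^{-1}\bar W\bar\xi$, we obtain $\|\theta_n-\bar\xi\|_{24/13}\le C\tau\epsilon^2$. The rest of \eqref{eq:lin} follows by applying these bounds, \eqref{eq:G}, and \eqref{eq:W} to each term in
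\begin{align*}
\bar d+\bar\xi&=(\bar d+G\theta_n)-G(\theta_n-\bar\xi)-(G-I)\bar\xi,\\
d-\xi&=G(\eta-\xi)+(G-I)\xi-Gz(z'd)/(n+1).
\end{align*}

\paragraph{Step 2: The effect on the criterion.}
The generalization error given $\F$ is $1+X_n$, where $X_n=\theta_n'S\theta_n-2g'\theta_n$. Thus $a_n=E(1+X_n)^2$, $\|X_n\|_4\le C\varrho\epsilon$, and $a_n=1+O(\varrho\epsilon)$. Write
\begin{equation}\label{eq:D}
D=X_{n+1}-X_n=\frac{2(S\theta_n-g)'d}{n+1}+\frac{d'Sd}{(n+1)^2}=\frac{(S\theta_n+S\theta_{n+1}-2g)'d}{n+1}.
\end{equation}
We have $E\bar\xi=0$ and $nE(\bar\xi'S\bar\xi)=E(\xi'S\xi)=T-g'Sg$, where $T\le Cp$ and $g'Sg\le B^2$. By \eqref{eq:size} and \eqref{eq:lin},
\[
E\{(S\theta_n-g)'\bar d\}=-\frac{T+O(\delta_np)}{n},\qquad E(d'Sd)=T+O(\delta_np).
\]
As $1/n\le\delta_n$, this gives $ED=-\{T+O(\delta_np)\}/n^2$.

Conditioning on $\F$ in the first form of \eqref{eq:D} gives
\[
|E(X_nD)|\le\frac2n\|X_n\|_4\|S\theta_n-g\|_4\|\bar d\|_2+\frac1{n^2}\|X_n\|_3\|d\|_3^2\le\frac{C\varrho^2p}{n^2}.
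\]
The second form gives $ED^2\le C\varrho^2p/n^2$. Since $a_{n+1}-a_n=2ED+2E(X_nD)+ED^2$ and $T\ge p/K$,
\begin{equation}\label{eq:a2}
a_n-a_{n+1}=\frac{2T}{n^2}\{1+O(\delta_n)\}.
\end{equation}

Next, $b_n=E\Psi(\theta_n)-a_n$, where $\Psi(\theta)=E(e-z'\theta)^4$. The definition of $\tau$ gives
\[
|\nabla\Psi(\theta)|\le4\tau(K+\tau|\theta|)^3,\qquad |\nabla^2\Psi(\theta)|\le12\tau^2(K+\tau|\theta|)^2.
\]
By \eqref{eq:size}, $E\Psi(\theta_n)=\Psi(0)+O(\tau\epsilon)$. Expanding around $\theta_n$ and conditioning on $\F$ in the linear term gives
\[
|E\Psi(\theta_{n+1})-E\Psi(\theta_n)|\le\frac{C\tau\|\bar d\|_2}{n}+\frac{C\tau^2\|d\|_3^2}{n^2}\le\frac{C\delta_n}{n}.
\]
Hence $b_{n+1}=V\{1+O(\delta_n)\}$ and $|b_{n+1}-b_n|\le C\delta_n/n$. Substitute these and \eqref{eq:a2} in \eqref{eq:diff}, and use $1/(nm)\le1/n^2+1/m^2$ with \eqref{eq:nondeg}. For $m\ge2$,
\begin{equation}\label{eq:main}
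\frac{J(n+1)-J(n)}{V}=\frac{1+O(\delta_n)}{m(m-1)}-p_R\,\frac{1+O(\delta_n)}{n^2}.
\end{equation}

\paragraph{Step 3: Locating the minimizer.}
Note that $cp\le p_R\le Cp$. For $n\ge n_1$ we have $\delta_n\le C_1^{-1/2}+\delta$. Choose $C_1$ and $C_2$ so large that $\delta_n\le1$ and both error terms in \eqref{eq:main} are at most $1/2$ in absolute value.

Let $n$ minimize $J$ over $\{n_1,\ldots,N-1\}$. Either $m=1$ or $J(n+1)\ge J(n)$, and in both cases $n\ge cN$, with $c$ independent of $C_2$. For large $C_2$ it follows that $n>n_1$ and $\delta_{n-1}\le C\delta$. Then $J(n)\le J(n-1)$ gives
\[
(n-1)^2\le p_R\,m(m+1)(1+C\delta).
\]
This implies $1/m\le C\sqrt p/N\le C\delta$, so $m\ge2$. Now $J(n+1)\ge J(n)$ gives
\[
n^2\ge p_R\,m(m-1)(1-C\delta).
\]
These two inequalities prove the first assertion.

Finally, suppose that $\Lambda=0$ and $\var(y|x)\ge1/K$. For any $n$ with $J(n)<\infty$, the covariance matrix of $\theta_n$ given the predictors is at least $M_n^{-1}/(Kn)$. Jensen's inequality gives $E\tr(M_n^{-1})\ge p$, so $J(n)\ge(1+E|\theta_n|^2)^2\ge1+2p/(Kn)$. Step 2 with $B=0$ gives $J(\lceil N/2\rceil)\le1+Cp/N$. For large $C_2$, no $n\le N/C_2$ can therefore be a minimizer. \qed

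\section*{Appendix C: Proof of Proposition \ref{p:est}}

Use the notation of Appendix B with $n=N-1$, so that $H_{ij}=z_i'M_N^{-1}z_j/N$. By \eqref{eq:eta},
\[
e-\hat e_N=z'\theta_N=(1-H_{NN})z'\theta_n+\frac1Nz'M_N^{-1}\{\xi-(I-S)\theta_n\}.
\]
Since $0\le H_{NN}\le1$, we have $\|\hat e_N-e\|_4\le C\delta$. Hence $\|\hat e_N^2-e^2\|_2+E|\hat e_N^4-e^4|\le C\delta$.

Put $w=M_N^{-1}z$. Then
\[
N(H^2)_{NN}=w'(M_N-I+S)w=w'Sw+w'(z-w),
\]
and this quantity lies between $0$ and $w'z$. It differs from $z'Sz$ by at most $|w-z|(2|w|+|z|)$. Moreover $|w-z|\le|M_N^{-1}|\,|(M_N-I)z|$, and by \eqref{eq:W},
\[
\|(M_N-I)z\|_2\le\|\bar Wz\|_2+\|Wz\|_2/N\le C\delta\sqrt p.
\]
H\"older's inequality now gives $E|N\hat e_N^2(H^2)_{NN}-e^2z'Sz|\le C\delta p$.

By symmetry the same bounds hold for every row. The averages of $e_i^2$, $e_i^4$, and $e_i^2z_i'Sz_i/p$ have standard deviations $O(N^{-1/2})=O(\delta)$. Therefore
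\[
E|\hat\sigma^2-1|+E\Big|\frac1N\sum_i\hat e_i^4-E(e^4)\Big|+\frac1pE\Big|\sum_i\hat e_i^2(H^2)_{ii}-T\Big|\le C\delta.
\]
By \eqref{eq:nondeg}, if each of these three errors is at most $ct$, then $|\hat p_R/p_R-1|\le t$. Markov's inequality completes the proof. \qed

\end{document}
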